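\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title{Convergence of Opinion Diffusion is PSPACE-hard\\ in Random Networks of Intermediate Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study synchronous majority dynamics in a random directed network with $n$ agents and average in-degree $d$, started from worst-case opinions. Let $d_*\approx1.961$ solve $d(1+e^{-2d})=2$, and fix $\eps>0$. For $d_*+\eps\le d\le n^{1-\eps}$, we show that a suitable choice of initial opinions makes almost every network simulate a given machine with $n^{\Omega(1)}$ bits of memory. Deciding convergence is therefore PSPACE-hard on almost every such network, under non-uniform reductions. For constant $d\le1.95$, it takes polynomial time on almost every network. In both ranges, almost every network converges from all initial opinions if and only if its agents of odd in-degree induce an acyclic graph.
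\end{abstract}

\section{Introduction}

In the basic threshold model of opinion diffusion, agents hold one of two opinions and, in each round, abandon it if most of their influencers hold the other. When influence is mutual, the process soon reaches a cycle of length at most two \citep{GO80}. When influence is directed, deciding whether it reaches a fixed point is PSPACE-complete, and so is deciding whether it does so from all initial opinions \citep{CLPT20}.

The networks behind these hardness results are computers in which every edge has been placed for a purpose. One could hope that a network which nobody has designed is easier to analyse. \citet{CLPT20} end their paper by asking about this: how hard is it to verify convergence in random networks?

Finding a hard instance as a subgraph of a random network does not answer the question. The agents of the subgraph have other influencers, and their changes of opinion spread through the rest of the network and come back. We show that the initial opinions can nevertheless be chosen so that the rest of the network never interferes.

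\paragraph{Our contribution.}
We work with the random network $D(n,p)$, in which each directed edge is present independently with probability $p$, and put $d=np$. The network is random and the initial opinions are arbitrary. Let
\[
\lambda(d)=\tfrac12 d\,(1+e^{-2d}),
\]
an increasing function, and define $d_*\approx1.961$ by $\lambda(d_*)=1$. We prove three results.

First, for fixed $\eps>0$ and $d_*+\eps\le d\le n^{1-\eps}$, almost every network can simulate a prescribed bounded-degree network with $n^{\eps/10}$ agents. In particular, it has orbits of period $\exp(n^{\Omega(1)})$. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, convergence cannot be decided efficiently on any constant fraction of these networks, even after unlimited preprocessing of the network. If $p$ is efficiently computable, a polynomial-time algorithm that works on almost all of them would give $\mathrm{PSPACE}=\mathrm{BPP}$.

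Second, the constant $d_*$ is within $0.012$ of the best possible. For constant $d\le1.95$, all orbits of almost every network have polynomial length.

Third, in both ranges the networks that always converge have a simple description, valid with probability tending to one: no directed cycle consists of agents of odd in-degree. Thus the two problems of \citet{CLPT20}, which have the same worst-case complexity, behave very differently on random networks.

\paragraph{Related literature.}
\begin{description}
\item[Majority Dynamics in Random Graphs] This subject has mainly concerned undirected graphs and random initial opinions, and asks whether unanimity is reached \citep{BCOTT16,FKM20,GS26}. Our questions concern all the orbits of a directed network.

\item[Partitions of Random Graphs] Stable labellings are also known as internal partitions. \citet{MSS24} proved that the undirected graph $G(n,1/2)$ almost always has an internal bisection. The closest work on directed graphs is by \citet{ACKK23}. For $np(1-p)\to\infty$, they use the second moment method to find a bisection in which all but $o(n)$ vertices disagree with at least half of their out-neighbours. We need the opposite sign and can allow no exceptions, since one unstable agent may destroy the simulation.

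\item[Planting] Hiding a structure in a random instance without much changing its distribution is an established idea \citep{JP00,AC08,KZ09}. We combine it with a weighted second moment, in the manner of \citet{AP04}, with small subgraph conditioning \citep{RW92,Janson95}, and with reverse hypercontractivity \citep{MOS13}. Our cycle computation resembles that of \citet{MNS15} for the block model.
\end{description}

\paragraph{Related computational models.}
PSPACE-completeness is also known for directed Hopfield networks \citep{Orponen93} and for majority networks with block sequential updates \citep{GMST16}. These reductions, like that of \citet{CLPT20}, design the whole network.

\paragraph{Paper structure.}
After fixing the model, we treat networks of small average degree. We then prove hardness and the characterisation of convergent networks, and close with the cases that remain open.

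\section{Opinion Diffusion}

\paragraph{Social Networks.}
A \emph{network} is a finite directed graph without loops or parallel edges; opposite edges are allowed. The set $I(i)$ of \emph{influencers} of an agent $i$ consists of its in-neighbours. We call $i$ \emph{odd} or \emph{even} according to the parity of $|I(i)|$. The \emph{degree} of an agent counts both incoming and outgoing edges.

\begin{definition}[Relay Cycle]
A \emph{relay cycle} is a directed cycle all of whose agents are odd.
\end{definition}

\paragraph{Opinion Diffusion Protocol.}
A \emph{labelling} $f=f_0$ gives every agent an opinion in $\{-1,1\}$. It evolves by
\[
f_{t+1}(i)=\begin{cases}-f_t(i)&\text{if } f_t(i)\sum_{j\in I(i)}f_t(j)<0,\\ f_t(i)&\text{otherwise.}\end{cases}
\]
The \emph{orbit} of $f$ is the set of all $f_t$, and its \emph{period} is the length of the cycle that it eventually enters. The network \emph{converges} from $f$ if the period is one.

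\begin{definition}[Hosting]
A network $G$ \emph{hosts} a network $H$ if there are an integer $\ell\ge1$, an injection $\iota$ from the agents of $H$ to those of $G$, and a map $f\mapsto\tilde f$ from labellings of $H$ to labellings of $G$ such that:
\begin{itemize}
\item each coordinate of $\tilde f$ is a constant or a copy of a fixed coordinate of $f$;
\item $\tilde f_{\ell t}(\iota(u))=f_t(u)$ for all $f$, $t$ and $u$;
\item $G$ converges from $\tilde f$ if and only if $H$ converges from $f$.
\end{itemize}
\end{definition}

Hosting is transitive, and the period of $f$ divides that of $\tilde f$.

\paragraph{Random Networks.}
An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$. By passing to subsequences, we may assume in the proofs that $d=np$ either has a finite positive limit (the \emph{bounded case}) or tends to infinity (the \emph{growing case}). Always $p\to0$. We write
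\[
\omega=\P\big(\mathrm{Bin}(n-2,p)\text{ is even}\big)\ge\tfrac12 .
\]
A given edge is present and ends at an odd agent with probability $p\omega$. In the bounded case $d\omega=\lambda(d)+o(1)$. We use the convention $\sgn0=0$.

\section{Density Restrictions}

We begin with the networks in which convergence is easy to check.

\begin{proposition}\label{p:easy}
Let $0<d\le1.95$ be constant. There is a constant $C$ such that whp:
\begin{enumerate}
\item[(a)] every orbit of $D(n,p)$ contains at most $n^C$ labellings;
\item[(b)] if $D(n,p)$ has no relay cycle, then it converges from every labelling.
\end{enumerate}
\end{proposition}

We repeatedly discard agents that must eventually stop changing, as in the stable core construction of \citet{Flyvbjerg88}. A set \emph{supports} an odd agent if it contains one of its influencers, and an even agent if it contains two. Let $U_0$ be the set of all agents, and let $U_{t+1}$ be the set of agents supported by $U_t$. These sets decrease to a limit $U$.

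\begin{lemma}\label{l:peel}
If $0<d\le1.95$ is constant and $t=t(n)\to\infty$, then $\E|U_t|=o(n)$.
\end{lemma}
\begin{proof}
To any fixed depth, the in-neighbourhood of an agent converges in distribution to a Galton--Watson tree with Poisson$(d)$ offspring. Hence $\E|U_t|/n\to\theta_t$ for fixed $t$, where $\theta_0=1$, $\theta_{t+1}=\Psi(\theta_t)$ and, with $y=d\theta$,
\[
\Psi(\theta)=1-e^{-y}-ye^{-y}\,\frac{1-e^{-2(d-y)}}2 .
\]
It suffices to show $\Psi(\theta)<\theta$ on $(0,1]$. We have
\[
\frac{\Psi(\theta)}\theta=d\Big(a(y)+\frac{e^{y-2d}}2\Big),\qquad a(y)=\frac{1-e^{-y}}y-\frac{e^{-y}}2 .
\]
Here $a(0+)=1/2$ and $a'(y)=-e^{-y}(e^y-1-y-y^2/2)/y^2\le-ye^{-y}/6$. For fixed $y$, the derivative of the expression for $\Psi(\theta)/\theta$ in $d\in[y,2]$ is at least $a(2)-e^{-3/2}>0$. So we may take $d=1.95$, and it is enough to check that
\[
a(y)+0.0102\,e^y<0.5128\qquad(0<y\le2).
\]
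On $(0,1]$, the bounds $a(y)\le1/2-y^2/(12e)$ and $e^y\le1+y+y^2$ make the left side at most $0.5102+0.0102y-0.02y^2<0.512$. On $[1,1.5]$ and $[1.5,2]$, monotonicity of the two terms makes it at most $0.449+0.046$ and $0.407+0.076$, respectively.
\end{proof}

For a small constant $\eta>0$, a \emph{witness} is a rooted subgraph with $s\le\eta n$ vertices and the following properties. Every vertex has a directed path to the root in the subgraph. In-degrees in the subgraph are at most two. Vertices of in-degree one are odd agents of the network, and at most $\eta s$ vertices have in-degree zero. The \emph{excess} of a witness is its number of edges minus $s$; it is at least $-1$.

\begin{lemma}\label{l:witness}
Let $d$ be constant with $\lambda(d)<1$, and let $\eta$ be small enough. Whp all witnesses have $O(\log n)$ vertices, none has positive excess, and at most $\log_2n$ have excess zero.
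\end{lemma}
\begin{proof}
Consider witnesses with $s$ vertices, excess $r$, and $b$ vertices of in-degree zero. They have $b+r$ vertices of in-degree two. Every vertex except the root has positive out-degree, so there are at most $\binom{s+r}{r+1}$ out-degree sequences. Given all degrees, there are at most $(s+r)!$ subgraphs. The expected number of these witnesses is therefore at most
\[
\frac{n^s}{s!}\,s\binom sb\binom s{b+r}\binom{2s}{r+1}(s+r)!\;p^{s+r}\omega^{s-2b-r}.
\]
Use $(s+r)!/s!\le2(2s)^r$, $\omega\ge1/2$, and $\binom Mk\le(1+\alpha)^M\alpha^{-k}$ for $0<\alpha<1$. This gives the bound
\[
\frac{2s}\alpha\Big(\frac{4ds}{\alpha^2n}\Big)^r\Big(d\omega\,(1+\alpha)^4(2/\alpha)^{2\eta}\Big)^s .
\]
Choose $\alpha$ and then $\eta$ so that the last base is bounded below $1$ and $4d\eta/\alpha^2\le1/2$. For $r_0\in\{-1,0,1\}$, the sum over $b$ and $r\ge r_0$ is then $O(\gamma^sn^{-r_0})$ for some $\gamma<1$. Markov's inequality gives the three claims.
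\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:easy}]
Put $t_0=\lceil\log n\rceil$. Whp $|U_{t_0}|\le\eta n$ and the conclusions of Lemma~\ref{l:witness} hold.

Starting from $i\in U$, give every vertex reached one incoming edge from $U$ if it is odd, and two if it is even. This produces a witness rooted at $i$ with no vertex of in-degree zero. Its excess must be zero, so $|U|\le\log_2n$. Moreover, all its vertices are odd, so it contains a relay cycle.

Next we show that $U_{t_0+M}=U$ when $M$ is a large constant multiple of $\log n$. Grow a subgraph from $i\in U_{t_0+M}$ in the same way, breadth first, taking the influencers in step $h$ from $U_{t_0+M-h}$. If some step adds no vertex, the vertex set supports all its members, and $i\in U$. Otherwise the subgraph is too large to be a witness after $O(\log n)$ steps. From then on, more than an $\eta$ fraction of its vertices must be new at each step. Its size would exceed $n$ after $O(\log n)$ further steps, which is impossible.

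Now let $i\in U_t\setminus U_{t+1}$. As long as its influencers outside $U_t$ do not change, the sum of its influencers' opinions is either constant or an odd constant plus $\pm1$. This sum cannot take both a positive and a negative value, so $i$ changes at most once in that time. Its total number of changes is thus at most one plus the total for its influencers outside $U_t$. By induction, it is at most the number of directed paths with at most $t_0+M$ vertices that end at $i$. By Markov's inequality, whp the network has $n^{O(1)}$ such paths.

So every orbit has $n^{O(1)}$ changes outside $U$, and between them it visits at most $2^{|U|}\le n$ labellings. This proves (a). If there is no relay cycle, then $U$ is empty, which proves (b).
\end{proof}

\section{The Complexity of Checking Convergence}

The two problems of \citet{CLPT20} are the following. \textsc{Convergence} asks whether a given network converges from a given labelling. \textsc{Convergence guarantee} asks whether a given network has a labelling from which it fails to converge. We say that an algorithm or circuit \emph{solves} a network if it answers \textsc{Convergence} correctly for each of its labellings, with probability at least $2/3$ if it is randomised.

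Fix $0<\eps<1/2$ and consider the range
\begin{equation}\label{e:range}
d_*+\eps\le d\le n^{1-\eps}.
\end{equation}

\begin{theorem}\label{t:host}
Assume \eqref{e:range}. Let $H_n$ be any sequence of networks of bounded degree with at most $n^{\eps/10}$ agents. Whp $D(n,p)$ hosts $H_n$.
\end{theorem}

\begin{theorem}\label{t:hard}
Assume \eqref{e:range}.
\begin{enumerate}
\item[(a)] For every language $\mathcal L\in\mathrm{PSPACE}$ there is $\gamma>0$ such that whp a polynomial-size circuit, depending on the network, maps each word of length $\lfloor n^\gamma\rfloor$ to a labelling of $D(n,p)$ that converges if and only if the word is in $\mathcal L$. Also, whp $D(n,p)$ has an orbit of period $\exp(\Omega(n^{\eps/10}))$.
\item[(b)] Suppose that, for some $C$ and all large $n$, with probability at least $1/C$ the network $D(n,p)$ is solved by a circuit of size $n^C$, which may depend on the network. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
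\item[(c)] Suppose that $p$ is rational and computable in time polynomial in $n$. If a randomised polynomial-time algorithm solves $D(n,p)$ whp, then $\mathrm{PSPACE}=\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:guarantee}
Assume \eqref{e:range}, or let $0<d\le1.95$ be constant. Whp $D(n,p)$ converges from every labelling if and only if it has no relay cycle. Hence a linear-time algorithm answers \textsc{Convergence guarantee} correctly whp. The probability of convergence from every labelling tends to $0$ in the first case, and to $(1-\lambda(d))e^{\lambda(d)}$ in the second.
\end{theorem}

\subsection{Ingredients for the hardness proofs}

We first stretch the edges of a hard network, so that it can be planted in $D(n,p)$ without changing the distribution noticeably. The main step is then to find opinions for the surrounding agents that cancel at every planted agent and remain stable whatever the planted agents do.

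\paragraph{Turing machines.}
The first lemma is a variant of the dual rail construction of \citet{CLPT20}, with out-degrees bounded as well as in-degrees.

\begin{lemma}\label{l:machine}
For each $\mathcal L\in\mathrm{PSPACE}$ there are a polynomial $s_0$ and networks $M_s$, of bounded degree and with $O(s)$ agents, with the following property. For every word $\mathbf a$ with $s_0(|\mathbf a|)\le s$, there is a labelling of $M_s$ that converges if $\mathbf a\in\mathcal L$ and has period at least $2^s$ otherwise. The network and the labelling are computable in time polynomial in $s$.
\end{lemma}
\begin{proof}
Take a one-tape machine for $\mathcal L$ working on $s$ cells. Make it keep its configuration after accepting, and increment an $s$-bit counter cyclically after rejecting. Encode each cell, including the head and state if present, by $O(1)$ bits, and store each bit together with its negation.

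One step is then computed by a layered monotone circuit of constant depth $h\ge2$, size $O(s)$ and bounded fan-out. A copy gate is an agent with one influencer. A binary \textsc{and} or \textsc{or} gate has a third, private influencer, which has no influencers of its own and holds $-1$ or $1$, respectively. Identify the output layer with the input layer, and label layers $0,\dots,h-1$ by evaluating the circuit on the initial configuration. At time $t$, layer $0$ holds the configuration after $\lceil t/h\rceil$ steps. The claims follow.
\end{proof}

\paragraph{Stretching and planting.}
Given a network $H$ and $\ell\ge3$, form $H^{(\ell)}$ by adding a loop at each even agent and then replacing every edge, including the loops, by a directed path of $\ell$ edges. We call the original agents \emph{branch vertices}.

The network $H^{(\ell)}$ hosts $H$. Indeed, give each new agent the opinion of the branch vertex where its path starts. An even agent of $H$ follows the majority of itself and its influencers, so at time $t$ each branch vertex $u$ holds $f_{\lceil t/\ell\rceil}(u)$. The other agents hold delayed copies of these opinions.

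For a network $F$ and an injection $\iota$ of its agents into those of $D(n,p)$, let $\mathcal E_\iota$ be the following event: for every agent $u$ of $F$, the influencers of $\iota(u)$ are the images of the influencers of $u$ together with an even number of other agents. The \emph{planted network} $D_F$ is obtained by choosing $\iota$ uniformly and conditioning $D(n,p)$ on $\mathcal E_\iota$.

\begin{lemma}\label{l:plant}
Assume \eqref{e:range}. Let $H$ have bounded degree and at most $n^{\eps/10}$ agents, and let $F=H^{(\ell)}$ with $\ell=\lceil\log^2n\rceil$. The total variation distance between $D_F$ and $D(n,p)$ tends to zero.
\end{lemma}
\begin{proof}
Let $v\le n^{\eps/9}$ be the number of agents of $F$. The density of $D_F$ is $\Lambda=\E_\iota[\mathbf 1_{\mathcal E_\iota}/\P(\mathcal E_\iota)]$, and it suffices to show $\E\Lambda^2\le1+o(1)$. By \eqref{e:range}, there is a constant $\lambda_1>1$ with $(n-v)p\omega\ge\lambda_1$ for large $n$.

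The ratio $\P(\mathcal E_\iota\cap\mathcal E_{\iota'})/(\P(\mathcal E_\iota)\P(\mathcal E_{\iota'}))$ is a product over the agents common to the two copies of $F$. An agent with $a$ common incoming edges contributes at most $4p^{-a}\le4n^a$. Call it \emph{regular} if $a=1$ and it is a branch vertex in neither copy. A regular agent contributes exactly $1/(p\omega)$.

For independent $\iota,\iota'$, any given identification of $s$ vertices of one copy with $s$ vertices of the other has probability at most $(n-v)^{-s}$. Split the common subgraph into weakly connected components. Each is a \emph{pattern}, meaning a connected subgraph of $F$ together with an embedding of it into $F$. Give a pattern with $s$ vertices, $e$ edges and $b$ non-regular vertices the weight
\[
n^{e-s}\lambda_1^{-s}(5\lambda_1)^b .
\]
Summing over sets of patterns gives $\E\Lambda^2\le\exp(\Sigma)$, where $\Sigma$ is the total weight of all patterns.

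A connected subgraph of $F$ with $k$ branch vertices contains at least $k-1$ whole stretched edges. So a pattern with $s$ vertices has at most $B=1+s/\ell$ branch vertices in each copy. It follows that $b=O(B)$. There are at most $v^2\ell^{O(B)}$ such patterns: specify one vertex and its image, the lengths of $O(B)$ path segments, and $O(1)$ choices at each branch vertex of the image.

If $s<\ell$, the pattern is a tree and $e-s=-1$. Otherwise $e-s=O(B)=O(s/\ell)$. In both cases $e-s\le-1+O(s/\ell)$. Since $n^{1/\ell}\to1$,
\[
\Sigma\le\frac{v^2\ell^{O(1)}}n\sum_{s\ge1}n^{O(s/\ell)}\lambda_1^{-s}=o(1).\qedhere
\]
\end{proof}

\paragraph{Freezing the surroundings.}
For a partition of the agents into sets $T$ and $V$, write
\[
A_i=I(i)\cap V,\qquad k_i=|A_i|,\qquad j_i=|I(i)\cap T|.
\]
For $x\in\{-1,1\}^V$, put
\[
Z_i(x)=x_i\sum_{u\in A_i}x_u\quad(i\in V),\qquad Z_i(x)=\sum_{u\in A_i}x_u\quad(i\in T).
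\]

\begin{definition}[Freezing]
A \emph{freezing} around a copy of $F$ is a partition $(T,V)$ and a labelling $x$ of $V$ such that:
\begin{enumerate}
\item[(F1)] the network induced on $T$ arises from the copy of $F$ by adding isolated agents and then attaching trees directed away from their roots;
\item[(F2)] $Z_i(x)\ge j_i$ for all $i\in V$, and $Z_i(x)=0$ for all $i\in T$.
\end{enumerate}
\end{definition}

A network with a freezing hosts $F$. By (F2), no agent of $V$ ever changes its opinion, and $T$ evolves as if $V$ were absent. By (F1), the copy of $F$ evolves on its own, and the other agents of $T$ stay constant or copy an opinion with a delay.

\begin{proposition}\label{p:freeze}
Let $\eps\le d\le n^{1-\eps}$, and let $F$ have at most $n^{\eps/9}$ agents.
\begin{enumerate}
\item[(a)] Whp $D_F$ has a freezing around the planted copy.
\item[(b)] Given $F$, $n$ and a rational $p$, a randomised algorithm, running in time polynomial in $n$ and the length of $p$, outputs a network and whp a freezing of it around a copy of $F$. Every property of networks that holds whp for $D_F$ holds whp for the output.
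\end{enumerate}
\end{proposition}

The rest of this subsection proves the proposition. We first choose the partition. Write $m=|V|$ and $J=\{i\in V:j_i>0\}$.

\begin{lemma}\label{l:partition}
One can compute from $D_F$ and $\iota$ a partition $(T,V)$ that whp satisfies (F1) and the following.
\begin{enumerate}
\item[(i)] $m$ is even, $|T|\le n^{\eps/8}$, and $k_i$ is even for all $i\in T$.
\item[(ii)] For $i\in J$ we have $j_i\le k_i$ and $j_i=O(1)$. Also $|J|=o(m)$ and $\sum_{i\in J}k_i^{-1/2}=o(m/\sqrt d)$.
\item[(iii)] $\max k_i=o(m)$, $\sum k_i=O(dm)$, and $\Omega(m)$ agents have an even $k_i\le2d$. In the bounded case, the proportion of agents with $k_i=k$ tends to the Poisson probability $\pi_k$ with mean $\lim d$. In the growing case, all but $o(m)$ agents have $k_i\ge d/2$.
\end{enumerate}
Conditionally on $\iota$, $T$, all edges starting in $T$, and all $k_i$, the sets $A_i$ are independent uniform $k_i$-subsets of $V\setminus\{i\}$.
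\end{lemma}
\begin{proof}
Let $S$ be the planted set. For each agent outside $S$, reveal whether its in-degree is one, even, or odd and at least three. Call agents of the first kind \emph{followers}. Whp there are at most $0.45n$ followers, since each agent is one with probability at most $1/e+o(1)$. Whp there are also at least $r=\lceil\log n\rceil$ even agents outside $S$; let $z_1,\dots,z_r$ be the first of them.

Let $T_h$ be obtained from $S\cup\{z_1,\dots,z_h\}$ by repeatedly adding followers whose influencer is already in the set. The followers' influencers are independent and uniform, so $\E|T_r|\le2(|S|+r)$, and whp $|T_r|\le n^{\eps/8}$. The number of followers directly influenced by $z_1,\dots,z_r$ is binomial with mean at most $r/2$. Hence whp some $z_h$ has none, and $|T_h|=|T_{h-1}|+1$. Let $T$ be the first of $T_0,\dots,T_r$ whose complement has even size.

Condition on what has been revealed, including the followers' influencers. For any other agent, the non-planted incoming edges are conditioned on an event whose probability is bounded away from zero. So, for fixed $a$, at least $a$ of them start in $T_r$ with probability $O((|T_r|p)^a)$. Union bounds and Markov's inequality now show that whp:
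\begin{itemize}
\item no such edge goes from $T_r$ to $S\cup\{z_1,\dots,z_r\}$, which gives (F1) and (i);
\item $j_i\le\lceil2/\eps\rceil$ for all $i\in V$, and $|J|\le dn^{\eps/7}$;
\item if $d\le n^{1/4}$, then $j_i\le1$ for all $i\in V$.
\end{itemize}
If $d\le n^{1/4}$, an agent of $J$ has $k_i\ge1$, since otherwise it would have been added to $T$. The bound on $|J|$ then gives (ii). If $d>n^{1/4}$, whp $k_i\ge d/2$ for all $i\in V$, which again gives (ii). Part (iii) follows from standard binomial estimates, since $k_i=|I(i)|$ outside $T\cup J$.

Finally, given $\iota$, the construction of $T$ depends only on in-degrees and on edges starting in $T$. Replacing the sets $A_i$ by others of the same sizes therefore changes neither $T$ nor the probability of the network.
\end{proof}

From now on we condition on an outcome satisfying Lemma~\ref{l:partition}. The error terms in that lemma can be fixed in advance. Our estimates hold along every sequence of such outcomes, and hence uniformly.

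\paragraph{Weights.}
We look for a \emph{balanced} labelling $x$ of $V$, that is, one with sum zero. The law of $Z_i=Z_i(x)$ is the same for all balanced $x$. Define $w_i(z)$ to be proportional to
\[
1+\sgn z\quad(i\in V\setminus J),\qquad\mathbf 1[z\ge j_i]\quad(i\in J),\qquad\mathbf 1[z=0]\quad(i\in T),
\]
and normalised so that $\E w_i(Z_i)=1$. With $x$ uniform among balanced labellings, put
\[
L=\E_x\prod_iw_i(Z_i(x)).
\]
This is a function of the sets $A_i$, and $\E L=1$. If $L>0$, then some $x$ satisfies (F2).

We use two facts about hypergeometric laws, both consequences of Stirling's formula. The sum of $k=o(m)$ signs drawn without replacement from $x$, possibly with one coordinate removed, takes any given value with probability $O((k+1)^{-1/2})$. If $k$ is even and no coordinate is removed, it is zero with probability $\Omega((k+1)^{-1/2})$.

For $i\in V$, let $A_i^*$ be a uniform $k_i$-subset of $V$. We can obtain $A_i$ from it by replacing $i$, if present, with a uniform new element. This changes the sign of the sum of $x$ with probability $O(\sqrt{k_i}/m)$. Let $b_i=\sqrt{k_i}/m$ for $i\in V\setminus J$, and $b_i=\sqrt{k_i}/m+k_i^{-1/2}$ for $i\in J$. Then
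\begin{equation}\label{e:weights}
w_i(z)\le e^{O(b_i)}(1+\sgn z)\ \ (i\in V),\qquad w_i=O(\sqrt m)\ \ (i\in T),\qquad\sum_{i\in V}b_i=o(m/\sqrt d).
\end{equation}
For $i\in J$ we used that $\P(Z_i\ge j_i)$ is at least $1/2-O(k_i^{-1/2})$, and is bounded away from zero because $j_i\le k_i$.

\paragraph{The second moment.}
Let $x,y$ be independent uniform balanced labellings. Put
\[
\sigma_i=x_iy_i,\qquad q=\frac1m\sum_{i\in V}\sigma_i,\qquad t=\frac{1-q}2,\qquad\zeta=|q|+m^{-1/2}.
\]
The Hamming distance $tm$ is even, so the possible \emph{overlaps} $q$ are spaced by $4/m$. We write $\E_{x,y}[\,\cdot\,;q]$ for the expectation restricted to overlap $q$. Given $q$, the vector $\sigma$ is uniform among those with sum $qm$. Hence, if $\xi_i$ are independent signs with means $\phi_i\in[-1,1]$,
\begin{equation}\label{e:tilt}
\E_{x,y}\Big[\prod_{i\in V}(1+\sigma_i\phi_i);\,q\Big]=R(q)\,\P\Big(\sum_i\xi_i=qm\Big),\qquad R(q)=\frac{2^m\binom{m/2}{tm/2}^2}{\binom m{m/2}\binom m{tm}} .
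\end{equation}
We always have $R(q)=O(\sqrt m)$. For $|q|\le1/2$, Stirling's formula gives $R(q)\sim2/\sqrt{1-q^2}$.

We shall later modify the weights, so we treat small overlaps in some generality. For functions $w_i,w_i'$ of mean one, let
\[
K_i(x,y)=\E\big[w_i(Z_i(x))\,w_i'(Z_i(y))\big].
\]
The corresponding variables $L,L'$ satisfy $\E LL'=\E_{x,y}\prod_iK_i$. Let $\widehat w_i(r)$ be the coefficient of $w_i$ on the orthonormal polynomial of degree $r$ for the law of $Z_i$, taken to be zero for $r>k_i$. Put $W_{i,r}=\widehat w_i(r)\widehat w_i'(r)$. Norms below are $L^2$ norms for this law.

\begin{lemma}\label{l:kernel}
Let $|q|\le1/3$. For $i\in V$,
\[
K_i=1+W_{i,1}(\sigma_iq-1/m)+O\big(|W_{i,2}|\zeta^2+\|w_i\|\|w_i'\|\zeta^3\big).
\]
For $i\in T$ and $w_i$ an even function, $K_i=1+O(\|w_i\|\|w_i'\|\zeta^2)$.
\end{lemma}
\begin{proof}
For $i\in V$, let $u,u'$ be the restrictions of $x_ix$ and $y_iy$ to $V\setminus\{i\}$. For $i\in T$, let $u=x$ and $u'=y$. Both vectors lie in the slice of vectors with $a$ plus signs and $b$ minus signs, where $(a,b)$ is $(m/2-1,m/2)$ or $(m/2,m/2)$. Let their Hamming distance be $2h$. By symmetry, we may compute $K_i$ with $A_i$ fixed and $(u,u')$ a uniform pair at this distance.

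We use the standard decomposition of functions on the slice; see \citet{Filmus16}. They form an orthogonal sum of spaces $\mathcal H_r$, where $\mathcal H_r$ is spanned by products of $r$ differences of coordinates with all $2r$ indices distinct. The polynomials of degree at most $r$ form $\mathcal H_0\oplus\dots\oplus\mathcal H_r$. Averaging over the vectors at distance $2h$ acts on $\mathcal H_r$ as a scalar $Q_r$.

The projection of $w_i(Z_i)$ onto the polynomials of degree at most $r$ is invariant under permutations preserving $A_i$. It is therefore a polynomial of degree at most $r$ in $Z_i$. Consequently,
\[
K_i=1+\sum_{r=1}^{k_i}W_{i,r}Q_r,\qquad\sum_r|W_{i,r}|\le\|w_i\|\|w_i'\|.
\]
Evaluating a spanning product at a point where all its factors equal $2$ gives
\[
Q_r=\E\prod_{s=1}^r(1-Y_s-Y_s'),
\]
where $Y,Y'$ are the indicator vectors of independent uniform $h$-subsets of sets of sizes $a$ and $b$. With $\alpha=h/a$ and $\beta=h/b$, we get $Q_1=1-\alpha-\beta$. For $i\in T$ this equals $q$. For $i\in V$ it equals
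\[
\sigma_iq-\frac{1-\sigma_iq}{m-2}=\sigma_iq-\frac1m+O(\zeta^3).
\]

To bound $Q_r$, generate $Y,Y'$ from independent Bernoulli variables with means $\alpha,\beta\in[1/4,3/4]$, conditioned on both sums being $h$. This event has probability $\Theta(1/m)$. The characteristic function of each variable has modulus at most $e^{-c\theta^2}$ on $[-\pi,\pi]$, and $r=o(m)$. Fourier inversion thus gives
\[
|Q_r|\le O(m)\iint_{[-\pi,\pi]^2}e^{-cm(\theta^2+\theta'^2)/3}\,\big|(1-\alpha)(1-\beta)-\alpha\beta e^{\mathrm i(\theta+\theta')}\big|^r\,d\theta\,d\theta' .
\]
The last modulus is at most $\min(1,|Q_1|+|\theta|+|\theta'|)$. Hence $Q_2=O(\zeta^2)$, and $Q_r=O(\zeta^3)$ uniformly for $3\le r\le k_i$. For $i\in T$ the law of $Z_i$ is symmetric, so $W_{i,1}=0$.
\end{proof}

Call a family of nonnegative weights of mean one \emph{admissible} if they are uniformly bounded on $V$, are even and $O(\sqrt m)$ on $T$, and satisfy $\sum_{i\in V}\widehat w_i(2)^2=o(m)$.

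\begin{lemma}\label{l:small}
Let two admissible families satisfy $m^{-1}\sum_{i\in V}W_{i,1}\to\kappa\in[0,1)$. If $\eta>0$ is small enough in terms of $1-\kappa$ and the bound on the weights on $V$, then
\[
\E_{x,y}\Big[\prod_iK_i;\,|q|\le\eta\Big]\longrightarrow\frac{e^{-\kappa}}{1-\kappa}.
\]
\end{lemma}
\begin{proof}
For $i\in T$ we have $\|w_i\|\|w_i'\|=O(\sqrt m)$, and $|T|\sqrt m=o(m)$. So Lemma~\ref{l:kernel} gives
\begin{equation}\label{e:product}
\prod_iK_i\le\exp\big(-\kappa+o(m\zeta^2)+O(m\zeta^3)\big)\prod_{i\in V}(1+\sigma_iW_{i,1}q),
\end{equation}
and the two sides are asymptotically equal when $q=O(m^{-1/2})$. Apply \eqref{e:tilt} with $\phi_i=W_{i,1}q$. Then $\sum\xi_i$ has mean $(\kappa+o(1))qm$.

Split this sum into two independent halves. If it equals $qm$, one half deviates from its mean by $\Omega(|q|m)$, while the other takes any given value with probability $O(m^{-1/2})$. By Hoeffding's inequality,
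\[
\P\Big(\sum\xi_i=qm\Big)=O(m^{-1/2})e^{-cmq^2},
\]
where $c>0$ depends only on $1-\kappa$. For small $\eta$, overlap $q$ therefore contributes $O(m^{-1/2})e^{-cmq^2/2}$, including the error factor in \eqref{e:product}.

For $q=z/\sqrt m$ with $z$ bounded, the local central limit theorem gives
\[
\P\Big(\sum\xi_i=qm\Big)\sim2(2\pi m)^{-1/2}e^{-(1-\kappa)^2z^2/2}.
\]
Here $R(q)\to2$, and the values of $z$ are spaced by $4/\sqrt m$. By dominated convergence, the total tends to $e^{-\kappa}\int(2\pi)^{-1/2}e^{-(1-\kappa)^2z^2/2}dz$.
\end{proof}

For large overlaps, define
\[
\phi_i(q)=\E\Big[\sgn\Big(\sum_{u\in A_i^*}x_u\Big)\sgn\Big(\sum_{u\in A_i^*}y_u\Big)\Big],\qquad\tau(t)=\frac1m\sum_{i\in V}\frac{1-\phi_i(q)}2 .
\]
Thus $\tau(t)$ is the average probability that the two signs differ, if every zero sum is given a sign by an independent fair coin. In the growing case, the central limit theorem for sampling without replacement and the formula for Gaussian quadrant probabilities give
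\begin{equation}\label{e:arcsin}
\tau(t)=\frac2\pi\arcsin\sqrt t+o(1)\quad\text{uniformly in }t.
\end{equation}

\begin{lemma}\label{l:large}
For each $0<\eta\le1/3$ there is $c>0$ such that the following holds for large $n$ and every overlap $q\ge\eta$. We have $\tau(t)\ge c/\sqrt d$. If $e_i\ge0$ and $\sum e_i\le cm\tau(t)$, then
\[
\E_{x,y}\Big[\prod_{i\in V}(1+\sigma_i\phi_i(q)+e_i);\,q\Big]\le O(\sqrt m)\,e^{-cm\tau(t)}.
\]
\end{lemma}
\begin{proof}
The first claim follows from ties at the $\Omega(m)$ agents with an even $k_i\le2d$.

We next show that $t\le(1-c_1)\tau(t)$ for some constant $c_1>0$. Suppose first that $1/8\le t\le(1-\eta)/2$. In the growing case this follows from \eqref{e:arcsin}, as $(2/\pi)\arcsin\sqrt t>t$ on $(0,1/2)$. In the bounded case, for fixed $k_i=k$, the function $\phi_i$ tends uniformly to $\sum_{r\ge1}a_rq^r$, where $a_r$ is the Fourier weight at level $r$ of the sign of a sum of $k$ signs. This is at most $q$, and is zero for $k=0$. So $\tau(t)\ge t+\pi_0q/2-o(1)$, which suffices.

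If $0<t<1/8$, choose an integer $h$ with $ht\in[1/8,1/4]$. Two balanced labellings at distance $htm$ can be joined by $h$ steps of length $tm$ through balanced labellings. The union bound gives $\tau(ht)\le h\tau(t)$, so the inequality extends to $t$. For $t=0$ it is trivial.

Now write each factor as $(1+e_i)(1+\sigma_i\phi_i/(1+e_i))$ and apply \eqref{e:tilt}. The number of negative $\xi_i$ has mean at least $(1-c)m\tau(t)$, but is required to equal $tm\le(1-c_1)m\tau(t)$. For $c\le c_1/2$, Chernoff's bound gives probability $\exp(-\Omega(c_1^2m\tau(t)))$. Since $\prod(1+e_i)\le e^{cm\tau(t)}$, the result follows for small $c$.
\end{proof}

For independent fair signs $\chi_1,\chi_2,\dots$ and $k\ge1$, put $\beta_k=\E[\chi_1\sgn(\chi_1+\dots+\chi_k)]\ge0$. Parseval's identity gives $k\beta_k^2\le1$. From now on, let
\[
\kappa=\sum_{k\ge1}\pi_kk\beta_k^2\le1-\pi_0\quad\text{in the bounded case},\qquad\kappa=2/\pi\quad\text{in the growing case}.
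\]

\begin{lemma}\label{l:second}
For the original weights, $\E L^2\to e^{-\kappa}/(1-\kappa)$.
\end{lemma}
\begin{proof}
Whether $k_i$ is fixed or tends to infinity, $Z_i/\sqrt{k_i+1}$ converges, with all moments, to a symmetric binomial or Gaussian law. The function $\sgn$ is odd. So, for $i\in V\setminus J$, we get $\widehat w_i(2)\to0$, while $\widehat w_i(1)^2$ tends to $k_i\beta_{k_i}^2$ or $2/\pi$, respectively. By \eqref{e:weights} and $|J|=o(m)$, the weights are admissible, and Lemma~\ref{l:small} gives the stated limit for $|q|\le\eta$.

Replacing $y$ by $-y$ changes no $K_i$, so it remains to consider $q>\eta$. By \eqref{e:weights} and the coupling with $A_i^*$,
\[
K_i\le e^{O(b_i)}\big(1+\sigma_i\phi_i(q)+O(b_i)\big)\quad(i\in V),\qquad K_i=O(\sqrt m)\quad(i\in T).
\]
Both $\sum b_i$ and $(|T|+1)\log m$ are $o(m/\sqrt d)$. By Lemma~\ref{l:large}, these overlaps contribute $\exp(-\Omega(m/\sqrt d))$ in total.
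\end{proof}

\paragraph{From positive to high probability.}
Lemma~\ref{l:second} shows that $\P(L>0)$ is bounded away from zero. We now show that it tends to one, by a different argument in each case.

\begin{lemma}\label{l:bounded}
In the bounded case, $L>0$ whp.
\end{lemma}
\begin{proof}
We use small subgraph conditioning in the following form \citep{Janson95}. Let $L\ge0$ have mean one, and let $(X_\alpha)$ be a countable family of nonnegative integer random variables. Suppose that their joint factorial moments converge to those of independent Poisson variables with means $\mu_\alpha>0$. Suppose that, under the measure with density $L$, the same holds with means $\mu_\alpha(1+\delta_\alpha)$, where $\delta_\alpha>-1$. If $\E L^2\to\exp(\sum\mu_\alpha\delta_\alpha^2)<\infty$, then $L>0$ whp.

Let $\alpha=(\alpha_1,\dots,\alpha_r)$ range over sequences of $r\ge2$ positive integers up to rotation, and let $\operatorname{aut}(\alpha)$ count the rotations that fix $\alpha$. Let $X_\alpha$ count the directed cycles in $V\setminus J$ along which the numbers $k_i$ form $\alpha$. We claim that the hypotheses hold with
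\[
\mu_\alpha=\frac1{\operatorname{aut}(\alpha)}\prod_{s=1}^r\alpha_s\pi_{\alpha_s},\qquad\delta_\alpha=\prod_{s=1}^r\beta_{\alpha_s}\ge0 .
\]

The measure with density $L$ is obtained by choosing $x$ and then drawing the sets $A_i$ independently with densities $w_i(Z_i(x))$. For $i\in V\setminus J$ with fixed $k_i=k$, the probability that $u\in A_i$ is $k/(m-1)$ originally. Under the new measure, given $x$, it is
\[
(k/m)\big(1+\beta_kx_ix_u+o(1)\big).
\]
Any fixed number of coordinates of $x$ are asymptotically independent fair signs. The product of the factors $1+\beta_{k_i}x_ix_u$ around a cycle of type $\alpha$ therefore has mean $1+\delta_\alpha+o(1)$, and these means multiply over disjoint cycles. This gives the claimed factorial moments for disjoint cycles. A union of distinct cycles that are not all disjoint has more edges than vertices. As the weights on $V$ are bounded, such unions contribute $O(1/m)$ under either measure.

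Finally, $\sum_\alpha\mu_\alpha\delta_\alpha^2=\sum_{r\ge2}\kappa^r/r=-\kappa-\log(1-\kappa)$, which matches Lemma~\ref{l:second}.
\end{proof}

\begin{lemma}\label{l:growing}
In the growing case, $L>0$ whp.
\end{lemma}
\begin{proof}
We use a consequence of reverse hypercontractivity \citep[Corollary~1.9 and Theorem~1.14]{MOS13}. For all $a,\rho>0$ there is $c>0$ with the following property. Let $X$ be drawn from any finite product probability space, and obtain $Y$ by resampling each coordinate independently with probability $\rho$. If $\mathcal A,\mathcal B$ have measure at least $a$, then $\P(X\in\mathcal A,\,Y\in\mathcal B)\ge c$. We shall approximate $L$ by the result of averaging a nonnegative function over such a resampling.

Let $G$ be standard Gaussian. Fix a bounded step function $\psi$, equal to $1$ on $(-\infty,0]$, such that
\[
\E\psi(G)=0,\qquad\E G\psi(G)=\sqrt{2/\pi},\qquad\E G^2\psi(G)=0 .
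\]
It exists because $1,z,z^2$ are linearly independent on $(0,\infty)$. For a small constant $\delta>0$, the function $g=1+\sgn+\delta\psi$ is positive and satisfies
\[
\E g(G)=\E G^2g(G)=1,\qquad\E Gg(G)=(1+\delta)\sqrt{2/\pi},\qquad\E g(G)^2=2-2\delta+O(\delta^2).
\]
For $i\in V$, let $w_i'(z)$ be $g(z/\sqrt{k_i+1})$ normalised to mean one. For $i\in T$, let $w_i'=1$. Put $w_i''=(w_i'+\delta)/(1+\delta)$, and define $L',L''$ from these weights. Then $L''$ is exactly the average of $L'$ after resampling each $A_i$ with probability $\delta/(1+\delta)$.

By the central limit theorem, both new families are admissible. Lemma~\ref{l:small} applies to $(w',w')$ with parameter $(1+\delta)^2\kappa<1$, and to $(w'',w'')$ and $(w,w'')$ with parameter $\kappa$. One value of $\eta$ works for all small $\delta$.

We claim that overlaps $|q|>\eta$ contribute $o(1)$ to $\E L'^2$ and $\E L''^2$. Again we may assume $q>\eta$. On $V$, both new weights are within $O(\delta)$ of $1+\sgn$, so $K_i\le1+\sigma_i\phi_i(q)+O(\delta)$ for large $n$. If $t\ge\delta^{3/2}$, then \eqref{e:arcsin} gives $\tau(t)\ge\delta^{3/4}/2$. For small $\delta$, Lemma~\ref{l:large} applies and gives an exponentially small contribution.

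For $t<\delta^{3/2}$, use Cauchy--Schwarz: $K_i\le\|w_i'\|^2\le2-\delta$ for all but $o(m)$ agents of $V$, and the remaining $K_i$ are bounded. The probability that $t<\delta^{3/2}$ is at most $2^{-m}\exp(O(m\delta^{3/2}\log(1/\delta)))$. These overlaps thus contribute at most
\[
\exp\Big(m\big(-\delta/2+O(\delta^{3/2}\log(1/\delta))+o(1)\big)\Big),
\]
which tends to zero for small $\delta$. Fix such a $\delta$.

We now know that $\E L'^2=O(1)$, and that $\E L^2$ and $\E L''^2$ both tend to $e^{-\kappa}/(1-\kappa)$. Since the weights are nonnegative, $\liminf\E LL''$ is at least this number. Hence $\E(L-L'')^2\to0$.

By the Paley--Zygmund inequality, $\P(L'\ge1/2)$ is bounded away from zero. Suppose that $\P(L=0)$ is also bounded away from zero along a subsequence. The result quoted above then bounds $\E[L'';L=0]$ away from zero. But this expectation is at most $\E|L''-L|\to0$, a contradiction.
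\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:freeze}]
Part (a) follows from Lemmas~\ref{l:partition}, \ref{l:bounded} and~\ref{l:growing}.

For (b), sample $D_F$ and compute $(T,V)$. If the construction fails or the weights are undefined, output the network as it is. Otherwise choose a uniform balanced $x$, and redraw each $A_i$ with density $w_i(Z_i(x))$. To do so, first draw $Z_i$ from its explicit reweighted hypergeometric law, and then draw a uniform set giving that value. With fair coins, all of this takes polynomial time, up to an exponentially small sampling error.

Whp the result is a freezing. Conditionally on the data of Lemma~\ref{l:partition}, the output network has density $L$ with respect to $D_F$. By Lemma~\ref{l:second} and Cauchy--Schwarz, it belongs to any set $\mathcal B$ of networks with probability at most $o(1)+O(\P(D_F\in\mathcal B)^{1/2})$.
\end{proof}

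\subsection{Hardness proofs}

\paragraph{Proof of Theorem~\ref{t:host}.}
Let $F=H_n^{(\ell)}$ with $\ell=\lceil\log^2n\rceil$. By Proposition~\ref{p:freeze}(a), whp $D_F$ hosts $F$, and hence $H_n$. By Lemma~\ref{l:plant}, so does $D(n,p)$. \qed

\paragraph{Proof of Theorem~\ref{t:hard}.}
Given $\mathcal L\in\mathrm{PSPACE}$, take $H_n=M_s$ from Lemma~\ref{l:machine}, with $s=\lfloor cn^{\eps/10}\rfloor$ for a small constant $c$. For a suitable $\gamma>0$ and large $n$, this network handles all words of length at most $n^\gamma$.

By Theorem~\ref{t:host}, whp $D(n,p)$ hosts $H_n$. Composing the labelling of Lemma~\ref{l:machine} with $f\mapsto\tilde f$ gives the circuit in (a). Taking $\mathcal L$ empty gives the long orbit.

Under the hypothesis of (b), for every large $n$ some network both hosts $H_n$ and is solved by a circuit of size $n^C$. Composing circuits gives polynomial-size circuits for $\mathcal L$.

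For (c), given a word $\mathbf a$, choose $n$ polynomial in its length with $n^\gamma\ge|\mathbf a|$. Run the algorithm of Proposition~\ref{p:freeze}(b) on $F=H_n^{(\ell)}$. Whp it returns a freezing, from which we compute a labelling that converges exactly when $\mathbf a\in\mathcal L$. The assumed algorithm solves $D(n,p)$ whp. By Lemma~\ref{l:plant} it solves $D_F$ whp, and so it solves the sampled network whp. Its answer decides whether $\mathbf a\in\mathcal L$ with probability at least $2/3-o(1)$. Hence $\mathcal L\in\mathrm{BPP}$. \qed

\subsection{Networks that always converge}

\paragraph{Proof of Theorem~\ref{t:guarantee}.}
A directed cycle rotates its opinions, so it fails to converge from any non-constant labelling. Under \eqref{e:range}, apply Theorem~\ref{t:host} and Lemma~\ref{l:plant} to a directed triangle. Whp $D(n,p)$ has a non-convergent labelling. Whp it also has a relay cycle, since the planted copy is one.

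Now let $d\le1.95$ be constant, and write $\lambda=\lambda(d)<1$. One direction is Proposition~\ref{p:easy}(b). For the other, the expected number of relay cycles of length $r$ is at most $(d\omega)^r/r$, and it tends to $\lambda^r/r$ for fixed $r$. Conditioning on a particular $r$-cycle being a relay cycle gives the planted network for a directed $r$-cycle, up to the names of agents. By Proposition~\ref{p:freeze}(a), with $\eps\le d$, this network whp has a non-convergent labelling. So, for each fixed $r$, the probability of having a relay cycle of length $r$ and converging from every labelling tends to zero. The summable bound $(d\omega)^r/r$ extends this to all lengths together.

Finally, the numbers of relay cycles of lengths $2,3,\dots$ converge to independent Poisson variables with means $\lambda^r/r$. Indeed, disjoint cycles give independent events, and overlapping cycles contribute $O(1/n)$ to each joint factorial moment. By the same summable bound, the probability of having no relay cycle tends to
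\[
\exp\Big(-\sum_{r\ge2}\frac{\lambda^r}r\Big)=(1-\lambda)e^\lambda .
\]
Relay cycles are detected in linear time by testing the graph induced on the odd agents for acyclicity. \qed

\section{Conclusions}

For $d_*+\eps\le d\le n^{1-\eps}$, the hardness of checking convergence does not depend on a specially designed network: almost every network has it, and the initial opinions supply the machine. Guaranteed convergence, on the other hand, has a linear-time test that is almost always correct, both in this range and for constant $d\le1.95$.

\citet{CLPT20} also ask about the complexity of deciding whether a non-unanimous stable labelling exists. Our argument settles existence for many random networks. If $n$ is even and $F$ is empty, the construction in Proposition~\ref{p:freeze} gives $T=\varnothing$. Hence, for $\eps\le d\le n^{1-\eps}$, whp $D(n,p)$ has a stable labelling in which each opinion is held by exactly half of the agents.

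Three questions remain open. We have not treated the interval $1.95<d\le d_*$, so the exact location of the transition is undetermined. We have not treated $p=n^{-o(1)}$, which includes the uniform distribution on directed graphs. Finally, our hard labellings are chosen with knowledge of the network, and the results do not address initial opinions drawn independently of it.

\end{document}
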